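# The sample complexity of learning to control smooth deterministic systems from exact or noisy online data

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how many episodes are needed to find an $\varepsilon$-optimal policy for an unknown continuous deterministic system that restarts from a fixed state. Suppose the system has $K$ actions, $d$ state variables, $k$ derivatives, Lipschitz constant $\beta>1$ and discount factor $\gamma$, and let $h=\min\{1,\log_\beta(1/\gamma)\}$. With exact measurements, the minimax exponent $p$ of $1/\varepsilon$ satisfies $1/p=\log_K(1/\gamma)+kh/d$. Hence neither covering the state space nor searching the action tree is ever optimal. With Gaussian measurement noise, we determine the exponent for Lipschitz systems in dimension at least two. We also prove that every infinitely differentiable system, however unstable, is learned from $\varepsilon^{-2-o(1)}$ noisy episodes. Under noise, smoothness enters our bound through $\log_2(k/d)$ instead of $k/d$, and this is asymptotically sharp in high dimension. One learner attains all the upper bounds without system parameters.

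**Keywords** Reinforcement learning · Probably approximately correct · Minimax rate · Measurement noise

## 1 Introduction

A probably approximately correct (PAC) algorithm reaches a near-optimal policy after a bounded amount of interaction. For continuous states, the usual approach is to cover the state space with small neighborhoods [1–3]. Zhu and Zhao [4] follow it with kd-CPAC, which uses the online data of a deterministic system directly and takes no system parameters. Their Theorem 2 bounds the number of episodes from a fixed initial state. The value function is in general only Hölder continuous, with the exponent $h$ above [3, 4], so this bound is at least of order $\varepsilon^{-d/h}$. Yang et al. [5] show that covering bounds are optimal over general metric spaces. Maran et al. [6] show that Lipschitz dynamics can force an exponential dependence on the horizon.

A second approach ignores the geometry and searches the tree of action sequences. Its exponent is $p_{\rm tree}=\log K/\log(1/\gamma)$ with exact rewards [7, 8] and $\max\{2,p_{\rm tree}\}$ with noisy rewards [9]. Leurent and Maillard [10] improve the search on instances where different sequences reach the same state. These results leave the optimal running time for the problem of [4] undetermined.

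Besides, the covering results suppose that states are measured exactly. Identification results such as [11, 12] put the noise in the dynamics and observe the state. Uehara et al. [13] allow noisy observations of deterministic dynamics, but need a linear value function and an action gap. The difficulty is that the dynamics amplify model errors. A one-step model must be accurate to $\varepsilon^{1/h}$, and averaging down to that level costs $\varepsilon^{-2/h}$ episodes.

In this paper, we treat both kinds of data. There are three contributions.

1. With exact data, we find the minimax exponent for every smoothness and dimension. It is strictly below both known exponents, already for the Lipschitz systems of [4].
2. With noisy data, we find the minimax exponent for Lipschitz systems with $d\ge2$. If $K\le\beta^2$, noise removes the whole advantage over tree search.
3. For smooth systems, we show that the cost $\varepsilon^{-2/h}$ is avoidable. The exponent tends to 2 as $k\to\infty$, for any dimension and any instability.

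For instance, take $K=2$, $d=4$, $\beta=1.2$ and $\gamma=0.95$. Covering gives the exponent 14.2 and tree search gives 13.5. The optimum for Lipschitz systems is 6.9 with exact data and 10.4 with noisy data. For infinitely differentiable systems with noisy data, it is 2.

Several ingredients are borrowed. Optimism over consistent hypotheses, analyzed by a determinant potential, is the eluder argument [14, 15]. Our lower bounds use a small bump followed by expansion, as in [6], and combination locks, as in [16]. The rate $(d/k)\log\beta$ is familiar from Yomdin's work on entropy [17]. Alternating a quadratic map with long expansions resembles the examples in [18]. The main new tool is Lemma 4, which represents a whole trajectory by a polynomial of small weight in the unknown system.

Section 2 formulates the problem, and Sect. 3 introduces a tree description of systems. Section 4 presents the algorithm and the theorems. The upper bounds are proved in Sect. 5. Three examples in Sect. 6 give the lower bounds, and Sect. 7 concludes.

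## 2 Formulation of online reinforcement learning

The state space is $S=[0,1]^d$ with the maximum norm $|\cdot|$. The actions are $0,\dots,K-1$, with $K\ge2$. A system $F$ consists of unknown maps $F_a:S\to S$. The initial state $s_0$, the discount factor $\gamma\in(0,1)$ and a 1-Lipschitz reward $R:S\to[0,1]$ are known. Unknown rewards are discussed after Corollary 1.

**Assumption 1** *(Smoothness)* Each $F_a$ is $\beta$-Lipschitz, where $\beta>1$. For an integer $k\ge1$, its partial derivatives of orders $0,\dots,k-1$ are bounded by $M$ and are $M$-Lipschitz.

We denote this class by $\mathcal F$. The case $k=1$ is the continuity assumption of [4].

Given an accuracy $\varepsilon$, each episode starts at $s_0$ and lasts
$$H=\Big\lceil\log_{1/\gamma}\frac1{\varepsilon(1-\gamma)}\Big\rceil$$
steps. A *word* is a sequence $u=(a_0,a_1,\dots)$ of at most $H$ actions, and $s^F_t(u)$ is the state it produces at time $t$. The return of a word of length $H$ is
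$$J^F(u)=\sum_{t=0}^H\gamma^tR\big(s_t^F(u)\big).$$
A word is *$\varepsilon$-optimal* if its return is within $\varepsilon$ of the maximum. Any continuation of it is then $2\varepsilon$-optimal among all policies over the infinite horizon.

With *exact data*, the learner observes $s_t$. With *noisy data*, it observes $s_t+\sigma\zeta_t$, where $\sigma>0$ is fixed and the $\zeta_t$ are independent standard Gaussian vectors. The learner may randomize and may use feedback within an episode.

**Definition 1** *(PAC exponent)* Let $N(\varepsilon,M)$ be the least number of episodes with which some learner outputs an $\varepsilon$-optimal word with probability at least $2/3$, for all $F\in\mathcal F$, $s_0$ and $R$. The PAC exponent is
$$\sup_M\ \limsup_{\varepsilon\to0}\frac{\log N(\varepsilon,M)}{\log(1/\varepsilon)}.$$
It is written $p_{\rm ex}$ for exact data and $p_{\rm no}$ for noisy data.

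We will compare these exponents with
$$p_{\rm tree}=\frac{\log K}{\log(1/\gamma)},\qquad p_*=\Big(\frac1{p_{\rm tree}}+\frac{kh}{d}\Big)^{-1},\qquad h=\min\{1,\log_\beta(1/\gamma)\}.$$

Throughout, $\varepsilon$ is sufficiently small. Positive constants $c,C$ may depend on every parameter except $\varepsilon$. We write $X\lesssim Y$ for $X\le H^CY$, and $X\approx Y$ when this holds in both directions.

## 3 Dyadic tree for the description of systems

Level $l$ of the dyadic tree partitions $S$ into $2^{dl}$ cubes of side $2^{-l}$. Let $\mathcal T_l^xg$ be the Taylor polynomial of degree $k-1$ of $g$, taken at the center of the level-$l$ cube containing $x$. If $g$ is a map from the class, or a difference of two such maps, Taylor's theorem gives
$$\|D^i(g-\mathcal T_l^xg)(x)\|\le C2^{-l(k-i)},\qquad 0\le i<k.\tag{1}$$

We regard the Taylor coefficients of a system $G$ as variables. For each $l\ge1$, the coefficients at the centers of levels $l$ and $l-1$ form a set of at most $C2^{dl}$ variables of *weight* $l$. The weight of a monomial is the sum of the weights of its factors. Let $\mathcal P_W$ be the space of functions of $G$ spanned by monomials of weight at most $W$.

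**Lemma 1** *For every $W\ge0$, $\dim\mathcal P_W\le C4^{dW}$.*

## 4 Data-based PAC algorithm

### 4.1 Data set

To *measure* a word with precision $\eta$, we run it and store the word, $\eta$, and estimates $\hat s_t$ of its states. With exact data, this takes one episode. With noisy data, we average $\lceil H^2/\eta^2\rceil$ episodes.

A model $G\in\mathcal F$ is *consistent* if $|s_t^G(u)-\hat s_t|\le\eta$ at every time of every stored measurement. In Lemmas 3 and 5, we suppose that the true system $F$ remains consistent.

### 4.2 Escape event

**Definition 2** *(Known)* A word of length $H$ is *known* if the returns predicted for it by any two consistent models differ by at most $\varepsilon$.

**Algorithm 1**

```
Require: the class, the accuracy ε, and one of the settings below
1: make the initial measurements
2: loop
3:    choose a word u maximizing sup{ J^G(u) : G is consistent }
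4:    if u is known, output u and stop
5:    otherwise measure u with precision η        (escape event)
6: end loop
```

If $F$ is consistent, the output is $\varepsilon$-optimal. At each escape event, some currently consistent model $G$ has $|J^G(u)-J^F(u)|>\varepsilon/2$. We choose one and call it the *witness* of the event.

Put $\eta_t=\varepsilon\gamma^{-t}/H^2$. We use three settings.

**Setting I.** For each $t\le H$, initially measure every word of length $t$ with precision $\eta_t$. Then all words are known, and no escape event occurs.

**Setting II.** Let $T$ be the least integer with $K^{-T/p_*}\le\varepsilon/H^2$, and let $\delta=K^{-Tk/d}$. Thus $T<H$ and
$$K^T\approx\varepsilon^{-p_*},\qquad \gamma^T\delta^h\le\varepsilon/H^2.\tag{2}$$
Initially measure every word of length $t<T$ with precision $\eta_t$, and every word of length $T$ with precision $\delta$. In the loop, use $\eta=\delta/H$.

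**Setting III.** Let $q\ge2$ be an integer with $k/d\ge80q^22^q$. Make no initial measurements, and put
$$\delta=\min\{\varepsilon/H^2,\ \beta^{-H/q}\},\qquad\eta=\delta^{1+1/q}.\tag{3}$$

### 4.3 Number of escape events

We count escape events with a standard potential argument [14].

**Lemma 2** *Let $(m_{ij})$ be a real $n\times n$ matrix of rank at most $\rho$, with entries bounded by $U$ in absolute value. Suppose that, for some $\alpha>0$, we have $|m_{ij}|\le\alpha$ for $j<i$ and $|m_{ii}|\ge\alpha\sqrt{\rho+n}$ for all $i$. Then*
$$n\le\rho\log_2(1+nU^2/\alpha^2).$$

**Lemma 3** *In Setting II, the number of escape events is $\lesssim K^T$.*

In Setting III, a one-step error of size $\eta$ can grow to order one long before the episode ends. So we compare whole trajectories, up to the first time they separate.

**Lemma 4** *In Setting III, $\mathcal F$ can be partitioned into finitely many cells, independent of $\varepsilon$, with the following property. Fix a cell, a member $G^0$ of it, a word $u$ and a time $t\le H$. Put*
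$$e_\tau(G)=s_\tau^G(u)-s_\tau^{G^0}(u),\qquad W=\lceil10q\log_2(1/\delta)/k\rceil.$$
*There is a vector function $E$ with coordinates in $\mathcal P_{2^{q+2}W}$, bounded by $\delta^{-C}$ on the cell, such that*
$$|e_t(G)-E(G)|\le\eta$$
*for every $G$ in the cell that has $|e_\tau(G)|\le\delta$ for all $\tau<t$.*

**Lemma 5** *In Setting III, the number of escape events is $\lesssim\delta^{-1/q}$.*

### 4.4 Main theorems

**Theorem 1** *(Exact data) For all $d,k\ge1$, we have $p_{\rm ex}=p_*$. That is,*
$$\frac1{p_{\rm ex}}=\frac{\log(1/\gamma)}{\log K}+\frac{kh}{d}.$$

So the loss after $n$ episodes is governed by the product of the tree rate $n^{-1/p_{\rm tree}}$ and the interpolation rate $n^{-kh/d}$. Early in an episode few states are reachable, and late in an episode little accuracy is needed.

**Theorem 2** *(Noisy data, Lipschitz systems) For all $d,k\ge1$,*
$$2\le p_{\rm no}\le\max\big\{2,\ \min\{p_{\rm tree},\,(1+2k/d)p_*\}\big\}.$$
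*The upper bound is an equality when $k=1$ and $d\ge2$. In that case, $K\le\beta^2$ implies $p_{\rm no}=\max\{2,p_{\rm tree}\}$.*

As $k\to\infty$, the term $(1+2k/d)p_*$ tends to $2/h$, the cost of learning an accurate one-step model. The next theorem goes below this level.

**Theorem 3** *(Noisy data, smooth systems) Let $r=k/d$.*

*(a) For every integer $q\ge2$ with $r\ge80q^22^q$,*
$$p_{\rm no}\le\Big(2+\frac3q\Big)\max\Big\{1,\frac1{qh}\Big\}.$$

*(b) If $d\le k\le d^2/18$, then*
$$p_{\rm no}\ge2\max\Big\{1,\frac1{h\,(\log_2r+4+8\log_K\beta)}\Big\}.$$

*Hence, as $r\to\infty$ in the range of (b), with $K$ and $\beta$ fixed and uniformly in $\gamma$,*
$$p_{\rm no}=(2+o(1))\max\Big\{1,\frac1{h\log_2r}\Big\}.$$

The system parameters can be removed from all the upper bounds.

**Corollary 1** *For each kind of data, there is one learner that is not told $\beta,k,M$ or $\sigma$ and has the following property. Let $F$ satisfy Assumption 1, and let $p$ exceed an applicable upper bound in Theorems 1–3. Given $n$ episodes of length $\lceil\log^3n\rceil$, the learner outputs an $n^{-1/p}$-optimal policy with probability tending to one.*

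*In particular, for every $C^\infty$ system on $S$, the loss is $n^{-1/2+o(1)}$ with noisy data. With exact data, it decays faster than every power of $n$.*

The upper bounds also hold for an unknown reward $R(s,a)$ that has the same smoothness and is observed like the state. Append a scaled copy of the last reward as an extra coordinate. No map depends on that coordinate, so the tree subdivides only the original $d$ coordinates, and the proofs are unchanged.

## 5 Theoretical proof

We begin with the lemmas. Lemma 2 is proved in the Appendix.

*Proof (Lemma 1)* For $x=4^{-d}$, the number of monomials of weight at most $W$ is bounded by
$$x^{-W}\prod_{l\ge1}(1-x^l)^{-C2^{dl}}.$$
The product converges because $\sum_l2^{dl}x^l<\infty$. □

*Proof (Lemma 3)* Consider an escape event with word $u$ and witness $G$. Put $x_t=s_t^F(u)$ and $e_t=s_t^G(u)-x_t$. The initial measurements give $\gamma^t|e_t|\le2\varepsilon/H^2$ for $t<T$, and $|e_T|\le2\delta$.

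Suppose $|G_{a_t}(x_t)-F_{a_t}(x_t)|\le\delta$ for all $t\ge T$. Then $|e_{t+1}|\le\beta|e_t|+\delta$, so $|e_t|\le C\delta\beta^{t-T}$. Since $|e_t|\le1$ and $\gamma\beta^h\le1$, (2) gives
$$\gamma^t|e_t|\le\gamma^t|e_t|^h\le C\gamma^T\delta^h\le C\varepsilon/H^2.$$
The two returns would differ by at most $C\varepsilon/H$, which is impossible for a witness.

So at some visited state and action, one coordinate of $G-F$ exceeds $\delta$ in absolute value. Let $l$ be the first level with $2^{-lk}\le\delta/H$. Charge the event to this action, this coordinate, and the level-$l$ cube containing this state.

Every later witness follows the trajectory of $F$ under $u$ within $2\eta$. Its one-step error at the charged state and action is therefore at most $2(\beta+1)\eta$.

Suppose $n=\lceil H^{3/2}\rceil$ events receive the same charge. List their witnesses $G^i$ and charged states $y_i$ in time order. Let $m_{ij}$ be the value at $y_j$ of the Taylor polynomial, on the common cube, of the charged coordinate of $G^i-F$. This matrix has bounded entries and rank at most $k^d$. By (1),
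$$|m_{ij}|\le C\delta/H\quad(j<i),\qquad|m_{ii}|\ge\delta/2.$$
Lemma 2 applies with $\alpha=C\delta/H$ and gives $n\le CH$, a contradiction.

Hence there are at most $Kd\,2^{dl}\lceil H^{3/2}\rceil\lesssim\delta^{-d/k}=K^T$ events. □

Next, we construct the polynomial that represents a trajectory.

*Proof (Lemma 4)* By the choice of parameters,
$$\beta^H\le\delta^{-q},\qquad2^{-kW/2}\le\delta^{5q},\qquad q+1\le k/2.$$
Put $x_n=s_n^{G^0}(u)$, $A_n=DG_{a_n}(x_n)$ and $Q_{n,0}=G_{a_n}(x_n)-x_{n+1}$. For $i\ge2$, let $Q_{n,i}$ be the homogeneous term of degree $i$ in the Taylor expansion of $G_{a_n}$ at $x_n$.

Let $\Pi_{n,\tau}=A_{\tau-1}\cdots A_{n+1}$, so that $\|\Pi_{n,\tau}\|\le\beta^{\tau-n}$. Expanding each transition to an order $j$ with $1\le j\le q+1$ gives
$$e_\tau=\sum_{n<\tau}\Pi_{n,\tau}\Big(Q_{n,0}+\sum_{i=2}^jQ_{n,i}(e_n)+O(|e_n|^{j+1})\Big).\tag{4}$$

*Step 1: products of Jacobians.* Put $g=G_{a_n}-G^0_{a_n}$. For a level $l_0\ge1$, define
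$$\Delta_{n,l_0}=D(\mathcal T_{l_0}^{x_n}g)(x_n),\qquad\Delta_{n,l}=D(\mathcal T_l^{x_n}g-\mathcal T_{l-1}^{x_n}g)(x_n)\quad(l>l_0).$$
The entries of $\Delta_{n,l}$ lie in $\mathcal P_l$, and
$$A_n=DG^0_{a_n}(x_n)+\sum_{l\ge l_0}\Delta_{n,l}.$$

By (1), $\|\Delta_{n,l}\|\le C_12^{-l(k-1)}$ for $l>l_0$, with $C_1$ independent of $l_0$. Fix $l_0$ so that $\sum_{l\ge l_0}C_12^{-l}\le\beta^2-\beta$. The level-$l_0$ coefficients range over a bounded finite-dimensional set. Divide this set into finitely many pieces, small enough that the same bound holds for $l=l_0$ whenever $G$ and $G^0$ belong to one piece. These pieces define the cells.

Expand the product $\Pi_{n,\tau}$, and let $\hat\Pi_{n,\tau}$ keep the terms whose levels sum to at most $W$. Its entries lie in $\mathcal P_W$. To bound the omitted terms, multiply each level-$l$ factor by $2^{(k-2)l}$. This yields
$$\|\Pi_{n,\tau}-\hat\Pi_{n,\tau}\|\le2^{-(k-2)W}\Big(\beta+\sum_{l\ge l_0}C_12^{-l}\Big)^H\le\delta^{3q}.\tag{5}$$

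Define $\hat Q_{n,i}$ like $Q_{n,i}$, with $\mathcal T_W^{x_n}G_{a_n}$ in place of $G_{a_n}$. Its coefficients lie in $\mathcal P_W$. By (1), they differ from those of $Q_{n,i}$ by at most $C\delta^{5q}$ for $i\le q+1$.

*Step 2: the recursion.* Put $\nu=H^2\delta$. For $1\le j\le q+1$, set $E_\tau^j=0$ if $\beta^\tau\nu^j\ge1$. Otherwise set
$$E_\tau^j=\sum_{n<\tau}\hat\Pi_{n,\tau}\Big(\hat Q_{n,0}+\sum_{i=2}^j\hat Q_{n,i}\big(E_n^{j-i+1}\big)\Big).\tag{6}$$

The coordinates of $E_\tau^j$ have weight at most $2W(2^j-1)$. Indeed, the terms with $\hat Q_{n,0}$ have weight at most $2W$. By induction, a term with index $i\ge2$ has weight at most
$$2W+2Wi(2^{j-i+1}-1)\le2W(2^j-1),$$
where we used $2\le i\le2^{i-1}$.

The recursion has bounded depth and degree, and its coefficients are at most $CH\delta^{-q}$. So every $E_\tau^j$ is bounded by $\delta^{-C}$ on the cell.

*Step 3: the error.* Suppose $|e_\tau|\le\delta$ for all $\tau<t$. We prove by induction on $j$ that
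$$|e_\tau-E_\tau^j|\le\delta\beta^\tau\nu^j\tag{7}$$
for all $\tau<t$, and also for $\tau=t$ if $\beta^t\nu^j<1$. Note that for $\tau<t$, (7) and the definition of $E_\tau^j$ imply $|E_\tau^j|\le2\delta$.

If $\beta^\tau\nu^j\ge1$, then $\tau<t$ and $E_\tau^j=0$, so (7) holds. Otherwise, for $n<\tau$ and $2\le i\le j$, the induction hypothesis gives
$$\big|Q_{n,i}(e_n)-Q_{n,i}(E_n^{j-i+1})\big|\le C\delta^{i-1}\cdot\delta\beta^n\nu^{j-i+1}\le CH^{-2}\delta\beta^n\nu^j.$$
The remainder in (4) is at most $C\delta^{j+1}$ and obeys the same final bound. After multiplication by $\Pi_{n,\tau}$ and summation over $n$, these errors total at most $CH^{-1}\delta\beta^\tau\nu^j$.

By Step 1, replacing $\Pi,Q$ with $\hat\Pi,\hat Q$ adds at most
$$CH\delta^{3q}\le\tfrac12\delta^{q+2}\le\tfrac12\delta\nu^j.$$
This proves (7).

Finally, $\beta^t\nu^{q+1}\le H^{2q+2}\delta<1$. So $E=E_t^{q+1}$ has error at most $H^{2q+2}\delta^2\le\delta^{3/2}\le\eta$. □

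*Proof (Lemma 5)* By Lemma 1,
$$\dim\mathcal P_{2^{q+2}W}\le C\delta^{-80q2^qd/k}\le C\delta^{-1/q}.$$
Suppose a cell contains the witnesses of $n+1$ events, where $n=\lceil H^2\delta^{-1/q}\rceil$. Call the first $n$ of them $G^1,\dots,G^n$, with words $u_1,\dots,u_n$. Call the last one $G^0$.

On each $u_j$, the trajectory of $G^0$ is within $2\eta$ of that of $F$. Hence
$$|J^{G^j}(u_j)-J^{G^0}(u_j)|>\varepsilon/2-2H\eta>H\delta.$$
So there is a first time $t_j$ at which some coordinate of the trajectories of $G^j$ and $G^0$ differs by more than $\delta$. Apply Lemma 4 to $u_j$ and $t_j$, and let $P_j$ be that coordinate of $E$. Then $|P_j(G^j)|\ge\delta-\eta$.

For $i>j$, both $G^i$ and $G^0$ are consistent with the measurement of $u_j$. Their trajectories on $u_j$ stay within $2\eta\le\delta$ of each other, so $|P_j(G^i)|\le3\eta$.

The matrix $m_{ij}=P_j(G^i)$ has rank $\rho\le C\delta^{-1/q}$ and entries at most $\delta^{-C}$. Moreover, $\delta/\eta=\delta^{-1/q}$, while $\sqrt{\rho+n}\le CH\delta^{-1/(2q)}$. So Lemma 2 applies with $\alpha=3\eta$. It gives $n\le CH\delta^{-1/q}$, a contradiction. As the number of cells is constant, the lemma follows. □

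Now we prove the upper bounds of the theorems.

*Proof (upper bounds in Theorems 1–3)* With exact data, Setting II uses $\lesssim K^T\approx\varepsilon^{-p_*}$ episodes by Lemma 3.

With noisy data, each state estimate misses its precision with conditional probability at most $2de^{-H^2/(2\sigma^2)}$. Up to the first miss, only $e^{O(H)}$ estimates are made. So $F$ remains consistent with probability tending to one, and we may stop any run that exceeds the costs below.

The quantity $K^t\eta_t^{-2}$ is monotone in $t$. Hence Setting I costs $\lesssim\varepsilon^{-2}+K^H\approx\varepsilon^{-2}+\varepsilon^{-p_{\rm tree}}$ episodes. In Setting II we have $\delta\le\delta^h\le\eta_T$, so the cost is
$$\lesssim\varepsilon^{-2}+K^T\delta^{-2}\approx\varepsilon^{-2}+\varepsilon^{-(1+2k/d)p_*}.$$
These two bounds give the upper bound of Theorem 2.

By Lemma 5, Setting III costs $\lesssim\delta^{-1/q}\eta^{-2}=\delta^{-2-3/q}$ episodes. By (3), $\delta\approx\varepsilon^{\max\{1,1/(qh)\}}$. This proves Theorem 3(a). For large $r$, one can take $q=\log_2r-O(\log\log r)$, which gives the upper half of the asymptotic formula. □

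*Proof (Corollary 1)* Enumerate all choices of a rational $\beta>1$, integers $k,M$, and a setting with its $q$. Run Algorithm 1 for the first $\lfloor\log n\rfloor$ choices and all accuracies $2^{-i}$ with $i\le\log^2n$. Share half of the budget equally among these runs. Abandon a run if it exceeds its share or has no consistent model. Extend the outputs by action 0, use the remaining budget to estimate their trajectories, and select the best estimated return.

The upper bounds are continuous in $\beta$. So one fixed choice contains $F$ and has exponent less than $p$. Consider its run with accuracy between $n^{-1/p}/8$ and $n^{-1/p}/4$. With probability tending to one, this run finishes within its share and loses at most $n^{-1/p}/2$.

With exact data, selection adds only the truncation error $O(\gamma^{\log^3n})$. With noisy data, it adds $n^{-1/2+o(1)}$, which is negligible because $p>2$.

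A $C^\infty$ system satisfies Assumption 1 with one $\beta$ and every $k$. Letting $k$ and $q$ grow proves the last statement. □

## 6 Examples

In this section, three families of systems give the lower bounds. They rely on two lemmas.

**Lemma 6** *Let $\theta$ be uniform on a finite set, let $F^\theta\in\mathcal F$, and let $F^0$ be a reference system, all with the same $s_0$ and $R$. Put*
$$D_\theta(u)=\sum_t\|s_t^\theta(u)-s_t^0(u)\|_2^2.$$
*Suppose that $\max_uJ^\theta(u)>\varepsilon$ for every $\theta$, and that $\Pr\{J^\theta(u)>0\}\le1/10$ for every $u$.*

*(a) If $\Pr\{D_\theta(u)>0\}\le1/n$ for every $u$, then exact data require $cn$ episodes.*

*(b) If $\mathbb E\min\{1,D_\theta(u)\}\le1/n$ for every $u$, then noisy data require $cn$ episodes.*

*Proof* Let $P_\theta$ and $P_0$ be the laws of $N$ episodes and the output. Under $P_0$, the played words $u_1,\dots,u_N$ and the output are independent of $\theta$.

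In (a), the two interactions agree until the trajectories differ. So the average success probability is at most $N/n+1/10$.

For (b), define a law $P'_\theta$ as follows. In each episode, the observation at time $t$ has mean $s_t^\theta$ if the partial sum of $D_\theta$ through time $t$ is at most 1, and mean $s_t^0$ otherwise. Let $\mathcal E_\theta$ be the event that some episode has $D_\theta>1$ or that the output has $J^\theta>0$.

Success implies $\mathcal E_\theta$. Also $P_\theta(\mathcal E_\theta)=P'_\theta(\mathcal E_\theta)$, since the laws agree until a partial sum exceeds 1. By the chain rule,
$$\mathrm{KL}(P_0\|P'_\theta)\le\frac1{2\sigma^2}\,\mathbb E_0\sum_{i\le N}\min\{1,D_\theta(u_i)\}.$$
By the inequalities of Pinsker and Jensen, the average success probability is at most
$$N/n+1/10+\sqrt{N/(4\sigma^2n)}.$$
In both cases, success probability $2/3$ forces $N\ge cn$. □

**Lemma 7** *Let $f$ be a $\beta$-Lipschitz map from a finite union of disjoint closed boxes into $[\frac14,\frac34]^d$. Then $f$ has a $\beta$-Lipschitz extension to $\mathbb R^d$ with values in the same cube. If $f$ is affine in each variable separately on each box, there is also a $C^\infty$ map with these properties that agrees with $f$ outside an arbitrarily thin margin of each box.*

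The proof is in the Appendix. We will perturb such maps only in regions where the perturbed coordinate is constant. A smooth 1-Lipschitz perturbation supported there preserves the Lipschitz constant $\beta$.

First we check that $p_{\rm no}\ge2$. Let $R$ be the first coordinate. Let each $F_a$ be constant, with first coordinate $\frac12+2\theta\varepsilon\gamma^{-1}\mathbb I\{a=0\}$ and other coordinates $\frac12$, where $\theta=\pm1$. The first action of an $\varepsilon$-optimal word determines $\theta$. One episode has divergence $O(H\varepsilon^2)$ between the two systems, so $N\ge c/(H\varepsilon^2)$.

### 6.1 Hidden address

This example completes Theorem 1. Fix a large integer $L$. A state consists of a counter $j\in\{0,\dots,L\}$, a mode $\mu\in\{0,1\}$ and a vector $x\in[-2,2]^d$. It is placed at
$$\tfrac12\mathbf 1+\tfrac1{8L}\big((j+\lambda\mu)\mathbf e_1+\lambda^2x\big),$$
where $\lambda$ is a small constant. Initially $j=\mu=0$ and $x=0$.

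Action 0 replaces $j$ by $\min\{j+1,L\}$, and every other action resets $j$ to 0. The other variables change according to the current $(j,\mu)$:

- If $\mu=0$ and $j<L$, the action is written into $x$ by the shift
$$x\leftarrow\big(x_2,\dots,x_d,(x_1+a)/K\big).\tag{8}$$
- If $\mu=0$ and $j=L$, then $\mu\leftarrow1$ and $x\leftarrow0$.
- If $\mu=1$, then $x\leftarrow\beta x$.

Each map is $\beta$-Lipschitz on each box. The counter update is nonexpanding and does not depend on the mode. So distances between points of different boxes grow by a factor at most $1+O(\lambda)$. For small $\lambda$, Lemma 7 gives a smooth $\beta$-Lipschitz system $F^0$.

Consider the words of length $T$ whose counter first reaches $L$ at time $T$. Their number is $m\ge cK^{(1-1/L)T}$. To see this, end with $L$ zeros, make the preceding letter and every $L$-th earlier letter nonzero, and leave the others free. By (8), these words lead to distinct points of $[0,1]^d$ on a grid of spacing $w=K^{-\lceil T/d\rceil}$. We call these points *addresses*.

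Fix a smooth $\psi$ supported in $(-\frac12,\frac12)^d$, with $0\le\psi\le\psi(0)=1$. For an address $\theta$, obtain $F^\theta$ by changing the second rule to
$$x\leftarrow\xi\,\psi\big((x-\theta)/w\big)\,\mathbf e_1,\qquad\xi=cw^k.\tag{9}$$
These systems lie in $\mathcal F$ for some $M$ independent of $T$.

Let $R$ be the distance to the set consisting of the mode-0 boxes and the slices $x_1=0$ of the mode-1 boxes. Every reference trajectory has return zero. The bumps have disjoint supports, and a reference trajectory changes mode at most once. So a fixed word meets the bump with probability at most $1/m$.

The correct word produces $x_1=\xi\beta^i$ after $i$ further steps. Take $i=0$ if $h=1$. Otherwise, take the largest $i$ with $\xi\beta^i\le1$. In both cases,
$$\max_uJ^\theta(u)\ge c\gamma^T\xi^h\ge cK^{-T/p_*}.$$
Choose the largest $T$ for which the last bound exceeds $\varepsilon$. Here and below, the reward used occurs before time $H$, because its discounted value exceeds $\varepsilon$.

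Lemma 6(a) with $n=m$ gives $p_{\rm ex}\ge(1-1/L)p_*$. Letting $L\to\infty$ proves Theorem 1. □

### 6.2 Hidden lock

This example completes Theorem 2. Let $k=1$, $d\ge2$ and $b=\min\{\beta,\sqrt K\}$. Keep the previous construction, and add an independent uniform password $\theta'_0,\dots,\theta'_{T'-1}$ of $T'$ actions.

From the grid $H^{-1}\mathbb Z$, remove the points $i/H$ with $0\le i<T'$ and $\theta'_i=a$. Let $g_a$ be the distance to the remaining set. Replace the mode-1 rule by
$$x\leftarrow\big(\min\{bx_1,g_a(x_2)\},\ x_2+1/H,\ 0,\dots,0\big).$$
This rule is $\beta$-Lipschitz. The first part of Lemma 7 extends the whole map, including the bump (9). The reference system has no bump, and its trajectories do not depend on the password.

We choose $T'\le H$ with $\xi b^{T'}\le1/H$. Then each correct letter multiplies the signal $x_1$ by $b$. Any other letter, or any step after the password, sets it to zero. Since $b^2\le K$, every word has
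$$\mathbb ED_\theta(u)\le\frac1m\sum_{i=0}^{T'}K^{-i}b^{2i}\xi^2\le\frac{(H+1)\xi^2}{m}.$$
A positive return still has probability at most $1/m$. The optimal return is at least $c\gamma^{T+T'}\xi b^{T'}$. Whenever this exceeds $\varepsilon$, Lemma 6(b) gives $N\gtrsim m\xi^{-2}$. In each case below, we choose $T$ as large as this condition permits.

Suppose $K\le\beta^2$, and take $T'$ maximal with $\xi b^{T'}\le1/H$. Then $\xi^{-2}\approx K^{T'}$ and $\varepsilon\approx\gamma^{T+T'}$. Hence $p_{\rm no}\ge(1-1/L)p_{\rm tree}$.

Suppose $K>\beta^2$. Take the same maximal $T'$ if $h<1$, and $T'=0$ if $h=1$. Then $\varepsilon\approx\gamma^T\xi^h\approx K^{-T/p_*}$ and $\xi^{-2}\approx K^{2T/d}$. Hence $p_{\rm no}\ge(1+2/d-1/L)p_*$.

Letting $L\to\infty$ and using $p_{\rm no}\ge2$ proves Theorem 2. □

### 6.3 Hidden product

This example proves Theorem 3(b). Choose $\Lambda=2^\kappa$ with $4r\le\Lambda<8r$, and put $d'=d-1-\Lambda$. The hypothesis gives $d\ge18r$ and $r\ge1$, so $d'\ge d/2$.

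The state consists of a clock $y$, an address $x\in[-2,2]^{d'}$ and registers $z\in[-2,2]^\Lambda$. For a multiple $T$ of $d'$, put
$$w=K^{-T/d'},\qquad\xi=cw^k,\qquad B=\lfloor\log_\beta(1/\xi)\rfloor.$$
The secret $\theta$ consists of $\Lambda$ independent addresses, each uniform among the $K^T$ points reached by $T$ shifts in dimension $d'$. From $x=z=0$, the system executes this program:

1. For $i=1,\dots,\Lambda$, apply the shift (8) for $T$ steps. Then, in one step, set $z_i\leftarrow\xi\psi((x-\theta_i)/w)$ and $x\leftarrow0$.
2. Repeat the following $\kappa$ times. In one step, set $z\leftarrow\frac14(z_1z_2,z_3z_4,\dots,z_{\Lambda-1}z_\Lambda,0,\dots,0)$. Then apply $z\leftarrow\beta z$ for $B$ steps.
3. Apply $z\leftarrow\beta z$ for $B$ more steps, and then remain at rest.

We first realize this program in $\mathcal F$. After idle instructions are inserted, it is a fixed finite list of alternating single steps and loops, ending with an infinite idle loop.

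Put $\omega=\beta^{3/2}$. Since $\beta<\omega<\beta^2$, there is a $\beta$-Lipschitz function $\varphi$ with
$$\varphi(y+\omega)=\varphi(y)+\omega,\qquad\varphi(y)=\beta y\ \text{near }[0,1],\qquad\varphi(y)=\omega\ \text{near }\beta.$$
The clock follows $\varphi$. Assign the $i$-th loop to a small closed neighborhood of $i\omega+[0,1]$, and the next single step to a small closed neighborhood of $i\omega+\beta$.

Place the state at $\frac12\mathbf1+\lambda(y,\lambda x,\lambda z)$. Without the bumps, all instructions are $\beta$-Lipschitz and affine in each variable separately. For small $\lambda$, the gaps between clock intervals dominate all differences in $x$ and $z$. So the maps are $\beta$-Lipschitz on the union of the boxes, and Lemma 7 gives a smooth system independent of $T$.

A loop entered at $y=i\omega+\beta^{1-n}$ lasts exactly $n$ steps. We supply this offset through the initial state, or by adding $\beta^{1-n}$ times a fixed cutoff to the clock at the preceding single step. Inserted idle loops get a large constant $n$, and the final loop gets no offset. This defines $F^0$, and adding the bumps defines $F^\theta$. All these perturbations are 1-Lipschitz, have bounded derivatives through order $k$, and act on locally constant coordinates. Thus $F^\theta\in\mathcal F$ for some $M$ independent of $T$.

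Let $R$ be the distance to $\{z=0\}$. The variables $y$ and $x$ do not depend on $\theta$. If any address is wrong, then $|z|\le\xi$ throughout the episode, because $\beta^B\xi^2\le\xi$ and the final product is zero. Since $\Lambda\ge2k/d'$, every word satisfies
$$\mathbb E\min\{1,D_\theta(u)\}\le K^{-T\Lambda}+CH\xi^2\lesssim\beta^{-2B}.$$
A positive return requires at least one correct address, which has probability at most $\Lambda K^{-T}$.

If all addresses are correct, then $z_1\ge c\xi$ after part 2, and $c\le z_1\le1$ after part 3. We have $\kappa<\log_2r+3$ and $T\le(B/r)\log_K\beta+O(1)$. So a constant reward is reached by time
$$\Lambda T+(\kappa+1)B+O(1)\le B(\log_2r+4+8\log_K\beta)+O(1).$$
Choose $T$ as large as possible while the resulting bound on the return exceeds $\varepsilon$. Lemma 6(b) gives
$$p_{\rm no}\ge\frac{2\log\beta}{\log(1/\gamma)\,(\log_2r+4+8\log_K\beta)}.$$
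For $h<1$, this is the second term in Theorem 3(b). For $h=1$, that term is less than 2. Together with $p_{\rm no}\ge2$, this proves Theorem 3. □

## 7 Conclusion

In this paper, we determine the optimal exponent for learning a continuous deterministic system from exact online data, for every smoothness and dimension. With noisy data, we determine it for Lipschitz systems with $d\ge2$. Infinitely differentiable systems are learned with the exponent of a single mean estimate, even when their value functions are far from Lipschitz. The upper bounds can be attained without knowing the system parameters.

Two questions remain open. First, the noisy exponent is not determined for general finite $k\ge2$. In particular, our proof that the $\log_2(k/d)$ law is sharp needs $k\le d^2/18$, and a fixed dimension may permit a better dependence on $k$. Second, the bounds count episodes only. Their constants can be very large, and we give no efficient method for searching the consistent models.

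## Appendix

*Proof (Lemma 2)* We may suppose that the rank equals $\rho$. Choose $\rho$ columns spanning maximal volume, that is, a barycentric spanner [19]. By Cramer's rule, $m_{ij}=v_i^\top w_j$ with $v_i,w_j\in\mathbb R^\rho$, $|v_i|\le U$ and $|w_j|\le1$. Put
$$\Sigma_i=(\alpha/U)^2I+\sum_{j<i}w_jw_j^\top.$$
Then $v_i^\top\Sigma_iv_i\le\alpha^2(\rho+n)$. The Cauchy–Schwarz inequality gives $w_i^\top\Sigma_i^{-1}w_i\ge1$, so $\det\Sigma_{i+1}\ge2\det\Sigma_i$. The trace bound gives $\det\Sigma_{n+1}\le((\alpha/U)^2+n)^\rho$. Comparing with $\det\Sigma_1=(\alpha/U)^{2\rho}$ proves the lemma. □

*Proof (Lemma 7)* Extend each coordinate by McShane's formula [20], $\tilde f_i(x)=\min_y\{f_i(y)+\beta|x-y|\}$, and truncate it to $[\frac14,\frac34]$. This preserves the Lipschitz constant in the maximum norm. For the second statement, convolve with a product of even smooth probability densities of small support. Convolution preserves the Lipschitz constant and the range. It also reproduces functions that are affine in each variable separately. □

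## References

1. Kakade S, Kearns M, Langford J (2003) Exploration in metric state spaces. In: International conference on machine learning, pp 306–312
2. Pazis J, Parr R (2013) PAC optimal exploration in continuous space Markov decision processes. In: AAAI conference on artificial intelligence
3. Bernstein A, Shimkin N (2010) Adaptive-resolution reinforcement learning with polynomial exploration in deterministic domains. Mach Learn 81(3):359–397
4. Zhu Y, Zhao D (2015) A data-based online reinforcement learning algorithm satisfying probably approximately correct principle. Neural Comput Appl 26:775–787
5. Yang LF, Ni C, Wang M (2019) Learning to control in metric space with optimal regret. arXiv:1905.01576
6. Maran D, Metelli AM, Papini M, Restelli M (2024) No-regret reinforcement learning in smooth MDPs. arXiv:2402.03792
7. Hren JF, Munos R (2008) Optimistic planning of deterministic systems. In: European workshop on reinforcement learning, pp 151–164
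8. Bartlett PL, Gabillon V, Healey J, Valko M (2019) Scale-free adaptive planning for deterministic dynamics & discounted rewards. In: International conference on machine learning
9. Bubeck S, Munos R (2010) Open loop optimistic planning. In: Conference on learning theory
10. Leurent E, Maillard OA (2020) Monte-Carlo graph search: the value of merging similar states. In: Asian conference on machine learning
11. Mania H, Jordan MI, Recht B (2020) Active learning for nonlinear system identification with guarantees. arXiv:2006.10277
12. Musavi N, Guo Z, Dullerud GE, Li Y (2026) Finite sample identification of analytic nonlinear systems. arXiv:2608.29908
13. Uehara M, Sekhari A, Lee JD, Kallus N, Sun W (2023) Computationally efficient PAC RL in POMDPs with latent determinism and conditional embeddings. In: International conference on machine learning
14. Russo D, Van Roy B (2013) Eluder dimension and the sample complexity of optimistic exploration. In: Advances in neural information processing systems 26
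15. Wen Z, Van Roy B (2017) Efficient reinforcement learning in deterministic systems with value function generalization. Math Oper Res 42(3):762–782
16. Krishnamurthy A, Agarwal A, Langford J (2016) PAC reinforcement learning with rich observations. In: Advances in neural information processing systems 29
17. Yomdin Y (1987) Volume growth and entropy. Israel J Math 57:285–300
18. Burguet D, Liao G, Yang J (2014) Asymptotic h-expansiveness rate of $C^\infty$ maps. arXiv:1404.1771
19. Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. J Comput Syst Sci 74(1):97–114
20. McShane EJ (1934) Extension of range of functions. Bull Am Math Soc 40:837–842
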